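# Evolvability in Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of evolvability analyzes one phase of selection for one function. Complex mechanisms are supposed to arise by stacking phases, each evolved output becoming a variable for the next. In this paper we determine when such stacking is feasible. We assume that the inputs are uniformly distributed and that every gate of the target circuit is selected for in its own right. It is shown that circuits over a given set of gates are evolvable in layers if and only if those gates depend on a bounded number of arguments. Thus no class of many-argument functions can be stacked indefinitely. For conjunctions and disjunctions of fan-in $k$, circuits of size $n$ and depth $\Delta$ are evolvable in layers if and only if $\min\{k,\ \Delta\log k/\log n\}$ is bounded. With unrestricted fan-in the cost is $n^{\Theta(\Delta)}$ for depths up to $\log n/\log\log n$. The lower bounds are unconditional and hold for all representations and selection rules.

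## 1 Introduction

We ask whether mechanisms that are evolvable one at a time remain evolvable when they are built on top of one another. Valiant's model [1] describes a single phase of selection, directed at a single ideal function. His account of complex structures rests on a further step, proposed in the Discussion of [1]. The outputs evolved in one phase serve as variables in the next, and circuits of any depth are to arise in this way, provided that each layer confers a benefit by itself. Conjunctions and disjunctions are the suggested building blocks. As far as we know, the cost of this process has not been analyzed.

The difficulty is that a phase delivers only an approximation. The next ideal function is a simple function of the *ideal* earlier outputs, while the organism has only the *evolved* ones. Errors may therefore multiply from layer to layer. One might hope to prevent this by a better representation, or by returning to repair the earlier layers. We show that in general nothing prevents it.

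Our main construction is a family of circuits of conjunctions and disjunctions in which every gate would be easy to evolve if its predecessors were known exactly, and yet selection on any of the gates reveals almost nothing. At depth $\Delta$, up to $\log n/\log\log n$, evolving the output takes $n^{\Omega(\Delta)}$ experiences. Two evolution algorithms complement this bound, and together they identify exactly the fan-ins and depths at which polynomial cost is possible. By a Ramsey argument we extend the negative result to *every* set of gates whose members depend on unboundedly many arguments.

Earlier limits on evolvability concern a single phase. Parities [1, 4, 5] and monotone DNF formulae [6] are not evolvable over the uniform distribution, but these results allow no selection on intermediate gates. Feldman [2] showed that over a known samplable distribution everything learnable from statistical queries is evolvable, which would seem to favor stacking. He also showed that conjunctions are not evolvable over unknown distributions [3], by choosing a distribution that cancels their low-order Fourier coefficients. We use this idea of cancellation. Here, however, the distribution is uniform, so the circuit has to produce the cancellation itself, using gates that are all exposed to selection. In this respect the construction resembles a circuit secure against probing [11], although it has no private randomness.

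The closest work is that of Rivest and Sloan [7], who taught a circuit one bounded fan-in gate at a time to a learner that may answer "I don't know." Our algorithm for bounded fan-in adapts their method. Kivinen [8] showed that reliable learning of this kind is severely limited, which restricts that method but not others. More recent positive results on intermediate supervision [9, 10] supply all the intermediate labels together on each example. Our lower bounds also hold for statistical query learning with a separate oracle for each gate. In that model they show that the bound on fan-in in [7] cannot be removed by any method.

## 2 Circuits of Ideal Functions

Let $X_n=\{-1,1\}^n$, with $+1$ standing for true, and let $U$ be the uniform distribution on $X_n$. We write $\langle f,r\rangle=\mathrm{E}_U[f(x)r(x)]$. This is the *performance* $\mathrm{Perf}_f(r)$ of $r$ with respect to the ideal function $f$. The *error* of a Boolean $r$ is $\Pr_U[r\neq f]=(1-\mathrm{Perf}_f(r))/2$. We denote the $0/1$ indicator of an event $E$ by $[E]$, and that of a set $A$ by $1_A$. Logarithms are to base two.

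**Definition 2.1** *A* circuit *on $n$ variables is a sequence $f_1,\dots,f_m$ of functions on $X_n$, with $m\le n$, in which each $f_i$ is obtained by applying a Boolean function, its* gate, *to a list of literals. A* literal *is a constant, a variable, an earlier $f_j$, or the negation of one of these. Literals may be repeated. The* fan-in *of a gate is the length of its list, and the* depth *of the circuit is the largest number of gates on a path.*

The condition $m\le n$ is only a normalization, since unused variables can be added. We also refer to $f_i$ itself as a gate. Each $f_i$ is regarded as a beneficial behavior for which selection can act.

**Definition 2.2** *For $2\le k\le n$, $\mathrm{AO}_n(k,\Delta)$ is the class of circuits of depth at most $\Delta$ whose gates are conjunctions and disjunctions of fan-in at most $k$. For a set $\Gamma$ of Boolean functions, $\mathrm{Cir}_n(\Gamma)$ is the class of circuits of any depth with gates from $\Gamma$.*

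As an illustration, suppose that $f_i$ is a conjunction. Its literals can be recognized by the property that they are never false when $f_i$ is true. If the evolved copies of the earlier functions have error $e$, then a correct literal may violate this property with probability $e$. A test lenient enough to admit it may also admit about $n$ wrong literals, each contributing a further error $e$. Thus the obvious method may lose a factor of $n$ per layer. The question is whether some such loss is inherent.

## 3 Definition of Layered Evolvability

We recall the evolution step of [1], with additive tolerance. A representation $r$ has a neighborhood, which contains $r$ and carries a probability distribution. Each member $r'$ receives an empirical performance $v(r')$, the mean of $f(x)r'(x)$ over $s$ fresh inputs, or *experiences*. For a tolerance $t$, the member is *beneficial* if $v(r')\ge v(r)+t$, and otherwise *neutral* if $v(r')\ge v(r)-t$. The successor of $r$ is drawn, in proportion to the given probabilities, from the beneficial members if there are any, and from the neutral ones if not. As in [2], a representation may compute a randomized function, which we identify with its mean in $[-1,1]$.

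**Definition 3.1** *A* layered evolution *has one phase for each gate. Phase $i$ is a sequence of evolution steps with ideal function $f_i$, and ends with a Boolean function $h_i$ that is not changed afterwards. Its representations, neighborhoods, starting point and parameters are produced by a randomized algorithm from $n$, $\varepsilon$ and the outcomes of the earlier phases. The evolution* succeeds *if, with probability at least $1-\varepsilon$, $\mathrm{Perf}_{f_i}(h_i)\ge 1-\varepsilon$ for every $i$. Its* cost *is the least number that bounds the total number of experiences, the total number of computational steps, and the reciprocals of all tolerances and mutation probabilities.*

**Definition 3.2** *A class of circuits is* evolvable in layers *if one layered evolution, of cost polynomial in $n$ and $1/\varepsilon$, succeeds on all its members.*

For lower bounds we allow much more.

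**Definition 3.3** *A* trial *names an index $i$ and a possibly randomized function $r$, and returns $f_i(x)r(x)$ for a fresh $x$ drawn from $U$. A* $T$-trial procedure *makes at most $T$ trials, chosen adaptively and with unlimited computation, and then outputs a function $h$.*

A layered evolution of cost $T$ is a $T$-trial procedure with output $h_m$. So is any process with $T$ experiences that uses another selection rule, revisits earlier phases, or rewrites earlier layers.

**Definition 3.4** *A family of circuits $f^\sigma_1,\dots,f^\sigma_m$, indexed by a random $\sigma$, is* $\eta$-opaque *if there are* reference functions *$\bar f_i:X_n\to[-1,1]$, not depending on $\sigma$, such that for every $i$ and every $\phi:X_n\to[-1,1]$,*
$$\mathrm{E}_\sigma\,|\langle\phi,\ f_i^\sigma-\bar f_i\rangle|\le\eta .$$

The following is the usual comparison with a reference run [4, 5].

**Proposition 3.1** *On an $\eta$-opaque family, the output of any $T$-trial procedure has expected performance at most $\mathrm{E}_U|\bar f_m|+(T+1)\eta$ with respect to $f_m^\sigma$.*

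**Proof** Consider a reference run in which the trial $(i,r)$ returns $+1$ with probability $(1+\langle r,\bar f_i\rangle)/2$. This run is independent of $\sigma$, so its output has expected performance at most $\mathrm{E}_U|\bar f_m|+\eta$.

Couple it with the real run by using the same coins, and the same uniform random number to decide each trial. The runs first differ at a given trial with probability at most $\frac12\mathrm{E}|\langle r,f_i^\sigma-\bar f_i\rangle|\le\eta/2$, where $(i,r)$ is that trial in the reference run. Hence they differ with probability at most $T\eta/2$. When they do, the performances of their outputs differ by at most 2. ■

The argument also covers $T$ statistical queries [4] of tolerance $\tau$, each addressed to one gate. Such a query has the form $\mathrm{E}[\phi_0+\phi f_i]$ with $|\phi|\le1$. By Markov's inequality the answer $\mathrm{E}[\phi_0+\phi\bar f_i]$ is legitimate except with probability $\eta/\tau$. The bound then holds with $2T/\tau$ in place of $T$.

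## 4 Limits to Layering

Our circuits depend on a few symbols whose locations in the input are secret. The first layers recognize some sets of values of these symbols, which occur too rarely to be noticed. The later layers recognize sets of larger and larger probability, ending with probability one half. The problem is to arrange that every set along the way looks uniform on any $d$ of the symbols. We need one fact about codes.

**Fact 4.1** *For every $d\ge1$ there are disjoint sets $\Lambda,\Lambda'\subseteq\{0,1\}^{20d}$, each of size $2^{10d}$, with the following properties. The zero word is in $\Lambda$. Every other word of $\Lambda\cup\Lambda'$ has at least $d$ ones. Each of the two sets projects uniformly onto any $d$ coordinates.*

**Proof** Let $\Lambda$ be a random subspace of dimension $10d$ over GF(2). A given nonzero word lies in $\Lambda$ with probability less than $2^{-10d}$, and the same holds for the dual of $\Lambda$. By the entropy bound there are at most $2^{9.4d}$ words of weight at most $2d$, and at most $2^{6d}$ of weight at most $d$. Since $2^{-0.6d}+2^{-4d}<1$, some $\Lambda$ has minimum distance greater than $2d$ and dual distance greater than $d$. Let $\Lambda'$ be its translate by a word of weight $d$. ■

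**Proposition 4.1** *There is an absolute constant $c$ with the following property. Let $d\ge1$, let $L=d(d+2)$, and let $q>L$ be a power of two. Then there is a $2q^{-d^2/2}$-opaque family of circuits of conjunctions and disjunctions, with at most $q^{cd}$ variables and wires and depth at most $13d$. Its last gate is a parity of at most $2d\log q$ variables, and $\bar f_m=0$.*

*Further, apart from certain conjunctions of fan-in at most $L$, any gate may be split into a tree of gates of the same kind, in the same way for all $\sigma$, without affecting the opacity.*

**Proof** Let $\mathbb F=\mathrm{GF}(q)$ and $N=q^d$. Take $LN$ blocks of $\log q$ variables, and read them, in a basis over GF(2), as symbols $x_{j,i}\in\mathbb F$ for $j\le L$ and $i\le N$. Let $\sigma$ be uniform in $\{1,\dots,N\}^L$, and put
$$y=(x_{1,\sigma_1},\dots,x_{L,\sigma_L}).$$
For each $\sigma$, the vector $y$ is uniform in $\mathbb F^L$. The construction passes through the *levels* $\ell=L,L-d,\dots,2d$. A *gate for* a set $A\subseteq\mathbb F^\ell$ is one that is true exactly when $(y_1,\dots,y_\ell)\in A$. None of the sets used below depends on $\sigma$.

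Call a real function on $\mathbb F^\ell$ *balanced* if, for every set $I$ of $d$ positions, its sum over $\{y:y_I=a\}$ is the same for all $a\in\mathbb F^I$. A set is balanced if its indicator is, that is, if it is an orthogonal array of strength $d$ [12]. Balanced functions form a linear space. Complements, translates and disjoint unions of balanced sets are balanced. If $A\subseteq\mathbb F^\ell$ is balanced then so is $A\times\mathbb F^{L-\ell}$, and we identify the two.

Call a gate *admissible* if it is of one of three kinds:

(i) as a function of $x$ it does not depend on $\sigma$;

(ii) for every $\sigma$ it is true with probability at most $q^{-d^2}$;

(iii) its indicator is $\sum_{a\in\mathbb F}[x_{j,i}=a]\,1_{A_a}(y)$, for fixed $j,i$ and fixed balanced sets $A_a$, possibly empty.

A gate for a balanced set is of kind (iii), with all the $A_a$ equal.

**Claim 4.1** *A family in which every gate is admissible is $2q^{-d^2/2}$-opaque. A gate for a balanced set of density $1/2$ has reference function $0$.*

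For kind (i) take $\bar f=f$, and for kind (ii) take $\bar f=-1$. For kind (iii), obtain $\bar f$ by replacing each $1_{A_a}(y)$ by the density $\delta_a$ of $A_a$. With $\phi_a=\phi\cdot[x_{j,i}=a]$ we have
$$\langle\phi,f^\sigma-\bar f\rangle=2\sum_a\langle\phi_a,\ 1_{A_a}(y)-\delta_a\rangle .$$
Expand $1_{A_a}-\delta_a$ in parities of the bits of $y$. The squares of the coefficients sum to at most 1. Since $A_a$ is balanced, only parities that meet more than $d$ positions occur.

For each $\sigma$ these parities become distinct parities of $x$. A given parity of $x$ is among them only if it meets more than $d$ blocks and $\sigma$ chooses all of those blocks. This has probability at most $N^{-d-1}$. The Cauchy–Schwarz inequality and Parseval's identity therefore give
$$\mathrm{E}_\sigma\langle\phi_a,\ 1_{A_a}(y)-\delta_a\rangle^2\le N^{-d-1}\,\mathrm{E}_U[\phi_a^2].$$
Since $\sum_a\mathrm{E}_U[\phi_a^2]\le1$, the sum over $a$ has mean square at most $qN^{-d-1}\le q^{-d^2}$. This proves the claim.

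The first layer of the circuit consists of all the tests $x_{j,i}=a$. These are conjunctions of kind (i). The next claim gives our means of reaching a new point.

**Claim 4.2** *Suppose that there are gates for disjoint balanced sets $B_1,\dots,B_M\subseteq\mathbb F^\ell$, with $M\ge1$. Let $A$ be a balanced set with exactly one point in each $B_b$ and at most one point outside their union. Then a gate for $A$ can be obtained by adding $O(LNM)$ admissible gates in four layers.*

Add a disjunction for the union of the $B_b$. Its negation is a literal for the complement $B_0$, which is balanced. For $0\le b\le M$ let $p^b$ be the point of $A$ in $B_b$. If $A$ misses $B_0$, put $p^0=p^1$. For *every* $j\le\ell$ and $i\le N$ form
$$z_{j,i}=\bigvee_{b=0}^{M}\big((y\in B_b)\wedge(x_{j,i}=p^b_j)\big).$$
The disjunction of any subset of these terms is of kind (iii), with $A_a$ the union of those $B_b$ in the subset for which $p^b_j=a$. Finally form $\bigwedge_{j\le\ell}z_{j,\sigma_j}$. When $y\in B_b$, this is true exactly if $(y_1,\dots,y_\ell)=p^b$. It is therefore a gate for $A$, and the claim follows.

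We now specify the sets. Fix distinct nonzero $\beta_1,\dots,\beta_L\in\mathbb F$. At level $\ell$ let
$$G=\{(P(\beta_j))_{j\le\ell}:\deg P<d\},\qquad G'=\{(\beta_j^dP(\beta_j))_{j\le\ell}:\deg P<d\}.$$
By interpolation, both are balanced subspaces of size $N$. By interpolation in degree less than $2d$, every point of $\mathbb F^\ell$ is uniquely of the form $v+g'+g$, with $g\in G$, $g'\in G'$, and $v$ zero in the first $2d$ positions.

A *cell* is a coset $v+g'+G$, and its *weight* is the number of nonzero entries of $v$. The cells are balanced and partition $\mathbb F^\ell$. Call a cell *light* if its weight is less than $20d$.

**Claim 4.3** *Given gates for all light cells at level $\ell$, a gate for any cell of weight less than $21d$ at that level can be obtained by adding $N^{O(1)}$ admissible gates in eight layers.*

Let the cell be $C=v+g'+G$, and assume that it is not light. Choose $20d$ positions where $v$ is nonzero. For $\lambda\in\{0,1\}^{20d}$, let $v^\lambda$ be the result of setting to zero those chosen positions at which $\lambda$ is 1. The vectors $v^\lambda$ are distinct. With $\Lambda,\Lambda'$ from Fact 4.1, define
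$$Z=\{v^\lambda+g':\lambda\in\Lambda\}\ \cup\ \{v^\lambda+g'':\lambda\in\Lambda',\ g''\in G',\ g''\ne g'\}.$$
The listed points lie in distinct cells. The point with $\lambda=0$ lies in $C$. All the others lie in light cells, since at least $d$ entries of $v$ have been removed.

The set $Z$ is balanced. To see this write
$$1_Z=\sum_{\lambda\in\Lambda'}1_{v^\lambda+G'}\ +\ \Big(\sum_{\lambda\in\Lambda}1_{\{v^\lambda+g'\}}-\sum_{\lambda\in\Lambda'}1_{\{v^\lambda+g'\}}\Big).$$
The first sum is balanced because $G'$ is. The restriction of $v^\lambda+g'$ to a set $I$ of $d$ positions depends on at most $d$ coordinates of $\lambda$, and on these coordinates $\Lambda$ and $\Lambda'$ have the same projection, counted with multiplicity. So the bracket sums to zero over every set $\{y:y_I=a\}$.

For $g\in G$, the translate $Z+g$ is balanced and meets the same cells as $Z$, once each. Claim 4.2, applied to the light cells that $Z$ meets, gives a gate for $Z+g$. These $N$ translates are disjoint, because no two points of $Z$ share a cell. The balanced set $C$ has exactly one point in each translate and none outside them. A second application of Claim 4.2 therefore gives a gate for $C$. Since $q\ge4$ we have $|Z|=2^{10d}N\le N^6$, and the claim follows.

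It remains to assemble the circuit. At level $L$, compute each light cell as the disjunction of its $N$ points, the point $p$ being the conjunction $\bigwedge_j(x_{j,\sigma_j}=p_j)$. Any subset of such a cell has probability at most $q^{d-L}\le q^{-d^2}$, so these gates are of kind (ii).

To pass from level $\ell$ to level $\ell-d$, first apply Claim 4.3 to all cells of weight less than $21d$. Deleting the last $d$ positions respects the decomposition $v+g'+g$. Hence a light cell at level $\ell-d$ is the disjoint union of $q^d$ cells at level $\ell$, one for each choice of the last $d$ entries of $v$. All of these have weight less than $21d$. One more layer of disjunctions thus gives all light cells at level $\ell-d$.

At level $2d$ every cell has weight zero. Since $G$ is a proper subspace, some nonzero GF(2)-linear functional $\pi$ on $\mathbb F^{2d}$ vanishes on $G$. The set $\{\pi=1\}$ is a disjoint union of cells and has density $1/2$. Its disjunction is the last gate, and computes a parity of at most $2d\log q$ variables.

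All gates are admissible, so Claim 4.1 applies. The depth is at most $3+9d+1\le13d$. Each level has at most $N(Lq)^{21d}\le N^{43}$ cells of weight less than $21d$, so the numbers of variables and wires are at most $N^c$ for an absolute constant $c$.

Finally, $\sigma$ enters the wiring only in the conjunctions over the positions $j$, and these have fan-in at most $L$. Splitting a first-layer test gives gates of kind (i). Splitting a disjunction gives subsets of a cell at level $L$, disjoint unions of balanced sets, or partial disjunctions of some $z_{j,i}$. All of these are admissible. The remaining conjunctions have fan-in two. ■

**Theorem 4.1** *There are absolute constants $\alpha,\mu_0>0$ such that the following holds. Let $n\ge4$ and suppose that*
$$\mu=\min\Big\{\sqrt k,\ \ \frac{\Delta\log k}{\log n},\ \ \frac{\log n}{\log\log n}\Big\}\ \ge\ \mu_0 .$$
*Then $\mathrm{AO}_n(k,\Delta)$ contains a family on which every $T$-trial procedure has expected performance at most $2(T+1)n^{-\alpha\mu}$ for the last gate. In particular, a layered evolution that succeeds on this class with $\varepsilon=1/8$ has cost at least $n^{\alpha\mu}/4-1$.*

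**Proof** Let $\mu_0=\max\{26,2c\}$ and $d=\lfloor\mu/\mu_0\rfloor$, so that $d\ge\mu/(2\mu_0)$. Then $L\le3d^2$ is at most $k$ and at most $\frac12\log^2n$. Let $q$ be the largest power of two with $q^{cd}\le n$. Then $2q>n^{1/(cd)}\ge\log^2n$, so that $q>L$.

Apply Proposition 4.1, and split the gates of fan-in above $k$ into trees of fan-in $k$. There are at most $n$ gates, and the depth is at most
$$13d\,\lceil\log n/\log k\rceil\le26d\log n/\log k\le\Delta .$$
Since $q^2\ge2q>n^{1/(cd)}$, the family is $2n^{-d/(4c)}$-opaque. Proposition 3.1 now gives the first assertion, with $\alpha=1/(8c\mu_0)$. For the second, note that success with $\varepsilon=1/8$ implies expected performance above $1/2$. ■

The main positive result of [1] concerns monotone gates, so it is worth noting that negations are not the source of the difficulty.

**Proposition 4.2** *Circuits of conjunctions and disjunctions with no negations are not evolvable in layers.*

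**Proof** We use Berkowitz's pseudo-complements [13]. Take the opaque family of Theorem 4.1 with $k=\Delta=n$. Move the negations to the variables by keeping both each gate and its De Morgan dual. Add $n^2$ new variables, let $w$ be the number of true variables among all of them, and put $\theta=(n+n^2)/2$. Replace $x_i$ by $(x_i\wedge w\ge\theta)\vee(w>\theta)$. Replace its negation by the statement that at least $\theta$ variables other than $x_i$ are true. These functions have monotone circuits of polynomial size that do not depend on $\sigma$.

Each remaining gate is false when $w<\theta$, true when $w>\theta$, and equal to its former value when $w=\theta$. Define its reference function in the same three cases. A test function $\phi$ then acts on $f^\sigma-\bar f$ only through the average of $\phi\cdot[w=\theta]$ over the new variables, so the opacity is preserved.

The last reference function vanishes when $w=\theta$, an event of probability $\Omega(1/n)$. By Proposition 3.1, success with $\varepsilon$ a small multiple of $1/n$ has cost $n^{\Omega(\log n/\log\log n)}$. The circuits have size polynomial in $n$. ■

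We next show that no other choice of many-argument gates does better. We use three known results.

**Fact 4.2** *(Simon [14]) A Boolean function that depends on $k$ of its arguments has an input at which $\Omega(\log k)$ different single-argument changes each alter its value.*

**Fact 4.3** *(Ramsey; see [15]) For every $K$, any two-coloring of the subsets of a sufficiently large finite set admits a $K$-element subset within which the color of a subset depends only on its size.*

**Fact 4.4** *(Folkman; see [15]) For every $L$ there is an $R$ such that any two-coloring of $\{1,\dots,R\}$ admits positive integers $a_1,\dots,a_L$ whose nonempty subset sums are all at most $R$ and all of one color.*

**Theorem 4.2** *If the members of $\Gamma$ depend on unboundedly many arguments, then $\mathrm{Cir}(\Gamma)$ is not evolvable in layers. Indeed no procedure with polynomially many trials approximates the last gate to every accuracy.*

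**Proof** Fix $d$ and let $L=d(d+2)$. We show that, for some constant $\varepsilon>0$ and all large $n$, the number of trials needed is $n^{\Omega(d)}$, with an absolute constant in the exponent. Since $d$ is arbitrary, this suffices.

Say that $\Gamma$ *yields* a function if that function, or its negation, arises from a member of $\Gamma$ by substituting literals. Any gate that $\Gamma$ yields can be implemented by a single gate of $\Gamma$, since negating a gate affects neither opacity nor the available literals. In this proof we write arguments as 0 and 1.

Suppose first that every member of $\Gamma$ is affine over GF(2). Then $\Gamma$ yields the parity of $L$ arguments. The $\binom nL$ such parities of the variables are orthonormal, so by Bessel's inequality they form a $\binom nL^{-1/2}$-opaque family with reference function 0. Proposition 3.1 settles this case.

Otherwise take a member that is not affine, and a monomial of least degree among its monomials of degree at least two. Set the variables outside this monomial to 0, and all but two of those inside it to 1. What remains is $u_1u_2$ plus an affine function. Hence $\Gamma$ yields the conjunction and disjunction of two arguments.

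Take $R$ from Fact 4.4 and put $K=(L+1)2^R+R$. By Fact 4.2, $\Gamma$ yields functions of arbitrarily many arguments whose value at the zero vector differs from their value at every unit vector. By Fact 4.3 it therefore yields a symmetric function of $K$ arguments with this property. Let $w_b$ be its value when $b$ arguments are 1, so that $w_0\neq w_1$. For $0\le b\le K-R$ let $W_b=(w_{b+1},\dots,w_{b+R})$. We distinguish two cases, as in the Morse–Hedlund argument [16].

*Case 1: there are $b,b'$ with $W_b=W_{b'}$ and $w_b\ne w_{b'}$.* Color each $i\le R$ by $w_{b+i}=w_{b'+i}$, and take $a_1,\dots,a_L$ from Fact 4.4. One of $w_b,w_{b'}$, say $w_b$, differs from the common color of the subset sums. Set $b$ arguments to 1, set $a_j$ arguments to $u_j$ for each $j$, and set the rest to 0. The result is the disjunction of $u_1,\dots,u_L$ or its negation.

So $\Gamma$ yields all conjunctions of fan-in at most $L$. Apply Proposition 4.1 with $q$ the largest power of two such that $q^{cd}\le n$, and split all other gates to fan-in two. For large $n$ this gives a $2n^{-d/(4c)}$-opaque family in $\mathrm{Cir}_n(\Gamma)$ with $\bar f_m=0$, and Proposition 3.1 applies.

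*Case 2: $W_b$ always determines $w_b$.* Two of the last $2^R+1$ windows coincide, say $W_b=W_{b+P}$ with $b\ge L2^R$ and $1\le P\le2^R$. Working backwards we get $w_i=w_{i+P}$ for all $0\le i\le b$. Also $P\ge2$, since $w_0\ne w_1$.

Let $N=\lfloor n^{1/3}\rfloor$. For $j\le L$ and $i\le N$, let $x_{j,i}\in\{0,\dots,P-1\}$ be the residue modulo $P$ of a number written in its own block of $N$ variables. All the tests $x_{j,i}\ge a$, for $1\le a<P$, can be computed by $O(N^2)$ gates of fan-in two, where the constant depends on $L$ and $P$. These gates do not depend on $\sigma$. One further gate, applied to the tests for the blocks chosen by $\sigma\in\{1,\dots,N\}^L$, computes
$$f^\sigma=w_{(x_{1,\sigma_1}+\dots+x_{L,\sigma_L})\bmod P}.$$
Let $\bar f$ be the mean of $w_0,\dots,w_{P-1}$, so that $|\bar f|\le1-2/P$.

Replace a test function $\phi$ by its conditional expectation given the residues. If the residues were exactly uniform, the $N^L$ functions $f^\sigma-\bar f$ would have norm at most 1 and would be orthogonal, as one sees by averaging over a residue used by only one of two given functions. Bessel's inequality would then give opacity $N^{-L/2}$. The residues are jointly within variation distance $LNP2^{-N}$ of uniform, so the family is $\eta$-opaque with $\eta=N^{-L/2}+4LNP2^{-N}$.

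Success with $\varepsilon=1/(2P)$ gives expected performance at least $1-3/(2P)$. By Proposition 3.1 this requires $(T+1)\eta\ge1/(2P)$, and hence $T\ge n^{L/7}$ for large $n$. ■

## 5 Some Circuits That Provably Evolve in Layers

We now show that the cases left open by Section 4 have polynomial cost. Sample sizes are chosen throughout by Hoeffding's bound [17], so that all estimates have the stated accuracy, except with probability $\varepsilon/2$ over the whole evolution.

The first algorithm is a hill climber that also maintains a region in which its outputs are certainly correct. The use of such a region is due to Rivest and Sloan [7].

**Proposition 5.1** *For every fixed $k$, circuits of any depth whose gates depend on at most $k$ arguments are evolvable in layers.*

**Proof** Put $M=2^{2^k}(2n)^k$ and $t=\varepsilon/(6nM)$. We maintain circuits for sets $X_n=Y_0\supseteq Y_1\supseteq\cdots$ such that $\Pr_U[Y_i]\ge1-3tMi$, and $h_j=f_j$ on $Y_i$ for all $j\le i$. Every error is then at most $\varepsilon/2$, as required.

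In phase $i$ a *candidate* equals $-1$ outside $Y_{i-1}$, and on $Y_{i-1}$ is a function of $k$ of the variables and earlier outputs $h_j$. There are at most $M$ candidates. They are the representations, and every neighborhood consists of all of them, with equal probabilities. Some candidate $r^*$ equals $f_i$ on $Y_{i-1}$. Define the *gap* of $r$ to be
$$\mathrm{Perf}_{f_i}(r^*)-\mathrm{Perf}_{f_i}(r)=2\Pr_U[r\ne r^*].$$

Use tolerance $t$, and empirical performances accurate to $t/4$. If the gap is at least $3t/2$ then $r^*$ is beneficial, and the selected mutation reduces the gap by at least $t/2$. No step increases the gap by more than $3t/2$. Hence after $\lceil4/t\rceil$ generations, from any starting candidate, the gap is at most $3t$. Let $h_i$ be the candidate then reached, so that $\Pr_U[h_i\ne r^*]\le3t/2$.

Now estimate $\Pr_U[r\ne h_i]$ to within $t/2$ for every candidate $r$. This needs only random bits, and no access to $f_i$. Call $r$ a *rival* if its estimate is at most $2t$. Obtain $Y_i$ by removing from $Y_{i-1}$ every point at which some rival differs from $h_i$. The probability removed is less than $3tM$. Since $r^*$ is a rival, $h_i=r^*=f_i$ on $Y_i$. Each phase adds only polynomially many gates to the circuits already built. ■

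The second algorithm is easier to describe in terms of performance estimates. These can be turned into an evolution by the method of Feldman [2]. We include the short version that we need. It uses a fixed starting point for the new layer, and it is the only place where randomized functions appear in our algorithms.

**Proposition 5.2** *Suppose that a randomized algorithm runs for $S$ steps, requests values $\mathrm{Perf}_f(\phi)$ to within $2\tau$ for circuits $\phi:X_n\to[-1,1]$, and outputs a Boolean circuit $h$. Then one phase of cost polynomial in $n$, $S$, $1/\tau$ and $1/\delta$ simulates it and ends with $h$, except with probability $\delta$.*

**Proof** Assume $\tau\le1/2$. A representation holds the state of the simulation, including its coins, together with a current function, which is initially 0. Use tolerance $\tau$, and empirical performances accurate to $\tau^2/4$. Until the end, the unchanged representation has a small probability $\rho$ in its neighborhood.

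A *move* offers just one other representation, whose function is pointwise within $\tau/2$ of the current one. It is at least neutral, and so is selected with probability at least $1-\rho$. By linear interpolation, $O(1/\tau)$ moves lead from any function to any other.

A *test* of $\phi$ at $\theta\in[\tau,1]$ starts from the function 0. It offers a representation that records "yes" and computes $(\tau/\theta)\phi$, with probability $\rho$, and one that records "no" and computes 0, with probability $1-2\rho$. If $\mathrm{Perf}_f(\phi)\ge\theta+\tau$, the first is the only beneficial member. If $\mathrm{Perf}_f(\phi)\le\theta-\tau$, nothing is beneficial, and the second is selected with probability at least $1-2\rho$. Afterwards we move back to 0.

Test $\phi$ and $-\phi$ at every multiple of $\tau$ in $[\tau,1]$. Let $\theta_+$ and $\theta_-$ be the largest values that receive "yes" in the two series, or 0 if there are none. Then $\theta_+-\theta_-$ is within $2\tau$ of $\mathrm{Perf}_f(\phi)$.

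When the algorithm halts, move to $h$, and let the final representation be its own only neighbor. There are $O(S/\tau^2)$ generations, so it suffices to take $\rho$ to be a small multiple of $\delta\tau^2/S$. ■

**Theorem 5.1** *The class $\mathrm{AO}_n(k,\Delta)$ has a successful layered evolution of cost polynomial in $n$, $k^\Delta$ and $1/\varepsilon$.*

**Proof** In phase $i$ let $u=(u_1,\dots,u_J)$, with $J\le4n+2$, be the $0/1$ values of all literals over the variables and $h_1,\dots,h_{i-1}$.

**Claim 5.1** *Suppose that, outside a set of probability $e$, the function $f$ is the disjunction of at most $k$ of the $u_j$. Then a function with error at most $2ke+2\gamma$ can be found from performance estimates, with resources polynomial in $n$, $1/\gamma$ and the time needed to evaluate $u$.*

We minimize a hinge loss, a standard device for disjunctions [18]. For $w\in[0,1]^J$ let
$$\Phi(w)=\mathrm{E}_U\big[\,[f=1]\max(0,\,1-w\cdot u)+[f=-1]\,w\cdot u\,\big].$$
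This function is convex. When $w$ is the indicator vector of the disjunction, the integrand is zero outside the exceptional set and at most $k$ on it. So $\min\Phi\le ke$. For any $w$, the function that is true when $w\cdot u\ge1/2$ errs only where the integrand is at least $1/2$, and so has error at most $2\Phi(w)$.

A subgradient of $\Phi$ has coordinates
$$\mathrm{E}_U\big[\,[f=-1]u_j-[f=1][w\cdot u<1]u_j\,\big]\in[-1,1].$$
Since $[f=\pm1]=(1\pm f)/2$, each coordinate is the sum of a performance and an expectation that does not involve $f$. The latter can be estimated from random bits. If the coordinates are accurate to $O(\tau)$, the regret bound for projected gradient descent [19] shows that the average of $S$ iterates has $\Phi\le\min\Phi+O(J/\sqrt S+J\tau)$. Making the last term at most $\gamma$ proves the claim.

A conjunction is the negation of a disjunction of negated literals. We therefore run the algorithm of the claim on both $f_i$ and $-f_i$, negate the second result, and use performance estimates to choose between the two, losing at most $\gamma$ in error. Proposition 5.2 turns this into a phase.

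Let $e_D$ be the largest error among the outputs for gates of depth at most $D$, with $e_0=0$. At a gate of depth $D$ the claim applies with $e=ke_{D-1}$. Hence $e_D\le2k^2e_{D-1}+3\gamma$, and so $e_\Delta\le3\gamma(2k^2)^\Delta\le3\gamma k^{3\Delta}$. It suffices to take $\gamma=\varepsilon/(6k^{3\Delta})$. ■

The case $e=0$ of Claim 5.1 shows that each gate of the circuits in Theorem 4.1 would evolve at polynomial cost if the earlier gates were available exactly. Their hardness therefore comes entirely from stacking.

**Theorem 5.2**

*(a) For any set $\Gamma$ of Boolean functions, $\mathrm{Cir}(\Gamma)$ is evolvable in layers if and only if there is a bound on the number of arguments on which its members depend.*

*(b) Let $2\le k(n)\le n$ and $1\le\Delta(n)\le n$ be computable in time polynomial in $n$. Then $\mathrm{AO}(k,\Delta)$ is evolvable in layers if and only if $\min\{k,\ \Delta\log k/\log n\}$ is bounded.*

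*(c) For $\mu_0\le\Delta\le\log n/\log\log n$ and $\varepsilon=1/8$, the least cost of a successful layered evolution for $\mathrm{AO}_n(n,\Delta)$ is $n^{\Theta(\Delta)}$.*

**Proof** Part (a) combines Theorem 4.2 and Proposition 5.1.

For (b), suppose that the minimum is at most a constant $b$. Then for each $n$ either $k\le b$ or $k^\Delta\le n^b$, and we use Proposition 5.1 or Theorem 5.1 accordingly. If the minimum is unbounded, then $\mu$ tends to infinity along a subsequence, and Theorem 4.1 excludes every polynomial bound.

Part (c) is the case $k=n$ of Theorems 4.1 and 5.1. ■

Our last result locates the information that selection on single gates fails to supply. Note that in the family of Theorem 4.1 it is known which gates are conjunctions and which are disjunctions.

**Proposition 5.3** *Suppose that the kind of each gate is known, and that trials may also use the products $f_if_j$ as ideal functions. Then, with probability at least $1-\varepsilon$, every gate of a circuit in $\mathrm{AO}_n(n,n)$ can be approximated to performance $1-\varepsilon$, using a number of trials and computational steps polynomial in $n$ and $1/\varepsilon$.*

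**Proof** We use the elimination algorithm of [4]. Let $f_i$ be a conjunction, the other case being dual. For each $\pm1$-valued literal $u$ over the variables and the *ideal* earlier gates,
$$\Pr_U[f_i=1,\ u=-1]=\tfrac14\big(1+\mathrm{E}f_i-\mathrm{E}u-\mathrm{E}[f_iu]\big).$$
The permitted trials estimate this to within $\tau$. Rebuild the gate from the literals whose estimates are at most $\tau$. These include all the correct literals, so on ideal inputs the rebuilt gate errs with probability at most $2\tau(4n+2)$.

Outside the union of these events, one for each gate, induction shows that the whole rebuilt circuit is correct. It suffices to take $\tau$ to be a small multiple of $\varepsilon/n^2$. ■

## 6 Discussion

We have shown that a circuit can be beyond the reach of evolution even though each of its gates is beneficial by itself, and is evolvable from the exact outputs of its predecessors. Valiant [1] lists four impediments to evolvability, all of which can be seen in a single phase. The one found here, the forced growth of small errors, appears only when phases are composed.

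The proposal that layering builds arbitrarily complex structures survives in a restricted form. Every circuit can be rewritten with gates of fan-in two, and it then evolves in layers, provided that the environment rewards every one of the additional gates. If selection acts only on gates of fan-in polynomial in $n$, then just a bounded number of layers can be guaranteed. Proposition 5.3 indicates another way out, namely selection that responds to two traits in the same situation. These are worst-case statements, and we do not suggest that the circuits of Section 4 occur in nature.

Three quantitative questions remain. For fixed fan-in $k$ and unrestricted depth, our bounds leave the exponent of $n$ between $\Omega(\sqrt k)$ and $O(k)$. For unrestricted fan-in, our lower bound stops growing at depth $\log n/\log\log n$, and we do not know whether the true cost does. Finally, the lower bounds concern trials and statistical queries, and say nothing about learners that inspect individual examples.
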